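\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\MTW}{\mathfrak{S}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ovnu}{{\overline \nu}}
\newcommand{\ovk}{{\overline \kappa}}
\let\eps\varepsilon
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\argmin}{argmin}

\title{On the Uniqueness of Optimal Adversarial Classifiers: Curvature and Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

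\maketitle

\begin{abstract}
We ask whether fully supported data determine the optimal classifier in the game of Carlier and Sylvestre, played on a closed Riemannian manifold with transport cost $d^2/(2\tau)$. In dimension at least two, and for a class of losses containing the logistic, exponential and squared hinge losses, we show that this forces an explicit positive lower bound on the sectional curvature. On flat tori, uniqueness thus fails for every $\tau$, even for smooth positive densities. On the unit sphere it holds when $\tau$ is large, and we find the exact thresholds: $\tau\geq \pi^2/8$ for the squared hinge loss and $\tau\geq\tau_*\approx 2.49$ for the logistic loss. Above these thresholds, the equilibrium is $C^\infty$ for all smooth positive densities.
\end{abstract}

\medskip

\textbf{MS Classification:} 49Q22, 35J96, 91A05.

\section{Introduction}

Without an adversary, a classifier trained with the logistic loss has an unambiguous target. If the two classes have smooth positive densities, the risk has a single continuous minimizer, their log-likelihood ratio, and it is smooth. Adversarial training changes the target into the equilibrium of a game. A common model lets the adversary move the data for a price proportional to the squared distance \cite{Sinha}, \cite{Brenier}, and the resulting problems are closely related to barycenters and multimarginal optimal transport \cite{GT}.

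\smallskip

Carlier and Sylvestre \cite{CS} proved that, for two classes and a continuous transport cost, there is always a continuous optimal classifier, which under mild further conditions can be taken Lipschitz. For losses such as the logistic one, they also proved that it is unique on the support of the \emph{corrupted} data. But this support is chosen by the adversary. If the \emph{true} data have smooth positive densities, is the optimal classifier unique everywhere, or can the adversary empty a region and leave the classifier undetermined there?

\smallskip

Our first purpose is to show that this is a question about curvature. Let the data lie on a closed manifold of dimension $n\geq 2$ and let the cost be $d^2/(2\tau)$, so that $\tau$ measures the strength of the adversary. We prove that uniqueness for all smooth positive densities forces a positive lower bound on the sectional curvature, equal to $3/(8\tau)$ for the logistic loss (Theorem \ref{thm-nec}). On a flat torus, uniqueness therefore fails for every $\tau$, and an XOR mixture of four Gaussians is already a counterexample. Our second purpose is to settle the case of the unit sphere, where normalized features live. There, it is a \emph{strong} adversary who guarantees uniqueness and smoothness. We obtain the exact threshold for the squared hinge and logistic losses, and it is the same for all $n\geq 2$ (Theorem \ref{thm-sharp}). To our knowledge, neither the curvature obstruction nor the $C^\infty$ regularity of the equilibrium was known for this game.

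\smallskip

Uniqueness has been studied for the $0$-$1$ loss, by Frank \cite{Frank} under hard constraints and by Kim and Kwon \cite{KK} for strictly convex costs. The latter work uses a reduction to partial transport, which relies on the linearity of the loss. Our methods come from the regularity theory of Ma, Trudinger and Wang \cite{MTW} and its extension to generated Jacobian equations \cite{Trudinger}, \cite{GK}. The idea that their condition is necessary, and that it contains the sectional curvature, is due to Loeper \cite{Loeper1}, who also treated the squared distance on the sphere \cite{Loeper2}. Other functions of the spherical distance are examined in \cite{LeeLi} and \cite{vonNessi}. The closest analogue of our results is due to Gallou\"et, Ghezzi and Vialard \cite{GGV}, who reduce the regularity of unbalanced transport to the balanced case, and show that the Hellinger-Kantorovich cost violates the Ma-Trudinger-Wang condition in flat space but satisfies it on certain spheres. In our problem the cost is the quadratic one, which is harmless in flat space, and the obstruction is created by the loss.

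\smallskip

Section \ref{sec-setting} fixes the notation. Section \ref{sec-tight} turns uniqueness into a property that is stable under weak convergence of the data. Section \ref{sec-curv} contains the counterexamples and the curvature bound, and section \ref{sec-sphere} the results on the sphere. Some open questions are listed in section \ref{sec-concl}.

\section{Setting and Assumptions}\label{sec-setting}

The data are two probability measures $\mu_1,\mu_{-1}$ on $X$, the classifier has losses $\ell_1,\ell_{-1}$, and the adversary pays $d^2/(2\tau)$. We multiply the payoff by $\tau$ and work with
\[c:=\tfrac12 d^2,\quad l_i:=\tau\ell_i,\quad \Phi(\alpha):=\inf_{t\in\R}\{\alpha l_1(t)+(1-\alpha)l_{-1}(t)\},\quad \alpha\in[0,1].\]

\begin{assumption}\label{ass}
The following conditions are in force in the whole paper:
\begin{itemize}
\item $X$ is a smooth closed connected Riemannian manifold of dimension $n$, with distance $d$,
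\item $l_{\pm1}:\R\to\R_+$ are convex, $l_1$ is nonincreasing and $l_{-1}$ is nondecreasing,
\item on some open interval $I$ they are smooth, $l_1'<0<l_{-1}'$, $l_1''+l_{-1}''>0$, and $\eta:=l_{-1}'/(l_{-1}'-l_1')$ maps $I$ onto $(0,1)$,
\item the positive function $\kappa:=-1/\Phi''$ has a finite supremum $\ovk$ on $(0,1)$.
\end{itemize}
\end{assumption}

Note that $\kappa$ is proportional to $1/\tau$. The main examples are
\[\begin{array}{llll}
\mbox{logistic:} & \ell_i(t)=\log(1+e^{-it}), & I=\R, & \kappa=\alpha(1-\alpha)/\tau,\\
\mbox{exponential:} & \ell_i(t)=e^{-it}, & I=\R, & \kappa=2(\alpha(1-\alpha))^{3/2}/\tau,\\
\mbox{squared hinge:} & \ell_i(t)=(1-it)_+^2, & I=(-1,1), & \kappa=1/(8\tau).
\end{array}\]

We record some elementary consequences. One has $\eta'>0$. For $\alpha\in(0,1)$, the only minimizer of $\alpha l_1+(1-\alpha)l_{-1}$ is $\eta^{-1}(\alpha)$. To the left of $I$, $l_{-1}$ is constant and $l_1$ is decreasing, and symmetrically to the right. Hence every $t\in\R$ is a minimizer for some $\alpha\in[0,1]$, and $l_{-1}-l_1$ is a homeomorphism of $\R$. The functions $a:=l_{-1}\circ\eta^{-1}=\Phi-\alpha\Phi'$ and $b:=l_1\circ\eta^{-1}=\Phi+(1-\alpha)\Phi'$ satisfy
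\begin{equation}\label{ab}
a'=\alpha/\kappa,\qquad b'=-(1-\alpha)/\kappa.
\end{equation}

For $h\in C(X)$ and $i=\pm1$, set
\[\varphi_i^h(x):=\max_{z\in X}\{l_i(h(z))-c(x,z)\},\qquad \psi_i^h(z):=\min_{x\in X}\{\varphi_i^h(x)+c(x,z)\},\]
and let $\Gamma_i^h$ be the compact set of pairs $(x,z)$ such that $z$ achieves the maximum. We drop the superscript when $h$ is clear. The functions $\varphi_i,\psi_i$ are $\mathrm{diam}(X)$-Lipschitz and $0\leq l_i\circ h\leq\psi_i\leq\varphi_i$. An \emph{optimal classifier} is a minimizer over $C(X)$ of the convex functional
\[\Risk(h):=\sum_{i=\pm1}\int_X\varphi_i^h\dd\mu_i.\]
An \emph{attack} is a pair of probability measures $\gamma_i$ on $X\times X$ with first marginals $\mu_i$. We write $\nu_i$ for the second marginals and $\ovnu:=\nu_1+\nu_{-1}$. By \cite[Proposition 4.1, Theorem 4.3 and Proposition 4.7]{CS}, optimal classifiers and optimal attacks exist, and $h$ and $(\gamma_1,\gamma_{-1})$ are both optimal if and only if
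\begin{equation}\label{saddle}
\gamma_i(\Gamma_i^h)=1\mbox{ for }i=\pm1,\qquad h(z)\in\argmin\sum_{i=\pm1}\frac{\mathrm{d}\nu_i}{\mathrm{d}\ovnu}(z)\,l_i\ \mbox{ for $\ovnu$-a.e. }z.
\end{equation}
The property we study is
\begin{equation}\label{U}
\mbox{the optimal classifier is unique whenever $\mu_1,\mu_{-1}$ have full support.}\tag{U}
\end{equation}

\section{Tight Classifiers}\label{sec-tight}

\subsection{A Stable Form of Uniqueness}

We call $h$ \emph{tight} if $l_i\circ h=\psi_i$ for $i=\pm1$. Equivalently, for each $i$ and each $z$ there is an $x$ with $(x,z)\in\Gamma_i$.

\begin{lem}\label{lem-tight}
Let $h$ be an optimal classifier.
\begin{itemize}
\item[(i)] The restriction of $\varphi_i^h$ to the support of $\mu_i$ does not depend on $h$.
\item[(ii)] If $\mu_{\pm1}$ have full support and $h$ is tight, it is the only optimal classifier.
\item[(iii)] If $\mu_{\pm1}$ have full support and $h$ is not tight, there are infinitely many optimal classifiers, and some nonempty open set is $\ovnu$-negligible for every optimal attack.
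\end{itemize}
\end{lem}

\begin{proof}
Fix an optimal attack. The second condition in \eqref{saddle} determines $l_i\circ h$ $\nu_i$-a.e., and the first one then determines $\varphi_i$ $\mu_i$-a.e. This gives (i).

Assume that the supports are full. Then every optimal $h$ takes its values in $\overline I$. Indeed, its truncation $\tilde h$ to $\overline I$ increases neither loss, so it is optimal. If $t_0=\inf I$ is finite, (i) gives $l_1\circ h\leq\varphi_1^h=\varphi_1^{\tilde h}\leq l_1(t_0)$, that is $h\geq t_0$. The other endpoint is similar. On $\overline I$ both losses are strictly monotone, so by \eqref{saddle} all optimal classifiers agree $\ovnu$-a.e.

If $h$ is tight and $h'$ is optimal, then $l_i\circ h'\leq\psi_i^{h'}=\psi_i^h=l_i\circ h$ for $i=\pm1$, whence $h'=h$. If instead, say, $l_1(h(z))<\psi_1(z)$, let $h':=h-\chi$ where $\chi\geq0$ is a small bump near $z$. Then $l_i\circ h'\leq\psi_i^h$ for $i=\pm1$, so $\varphi_i^{h'}\leq\varphi_i^h$ and $h'$ is optimal. In particular $\ovnu(\{\chi>0\})=0$.
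\end{proof}

\begin{lem}\label{lem-closed}
Let $h_k$ be tight optimal classifiers for parameters $\tau_k\to\tau>0$ and data $\mu_i^k$ converging weakly to $\mu_i$. Then a subsequence converges uniformly to a tight optimal classifier for $(\tau,\mu_1,\mu_{-1})$.
\end{lem}

\begin{proof}
The functions $\varphi_i^{h_k}$ are nonnegative and equi-Lipschitz, and comparison with the classifier $0$ bounds their integrals. They are thus uniformly bounded, and so are the $\psi_i^{h_k}$. Since $\tau_k(\ell_{-1}-\ell_1)\circ h_k=\psi_{-1}^{h_k}-\psi_1^{h_k}$, the Arzel\`a-Ascoli Theorem gives a uniformly convergent subsequence of $(h_k)$. Tightness and optimality pass to the limit, because $\varphi_i$, $\psi_i$ and $\Risk$ are jointly continuous in $(h,\tau,\mu_1,\mu_{-1})$.
\end{proof}

Smooth positive densities being weakly dense, the two lemmas yield:

\begin{prop}\label{prop-alt}
The following are equivalent: property \eqref{U}; uniqueness for all smooth positive densities; existence of a tight optimal classifier for all data. The set of $\tau$ for which they hold is closed in $(0,\infty)$. Moreover, if some data have no tight optimal classifier, the conclusions of Lemma \ref{lem-tight} (iii) hold for all fully supported data in a weak neighborhood.
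\end{prop}

\subsection{Eliminating the Classifier}

For $\beta\in[0,1]$, the minimum of $(1-\beta)c(x,\cdot)+\beta c(y,\cdot)$ is $\beta(1-\beta)c(x,y)$. It is attained at the \emph{$\beta$-intermediate points}, those at distance $\beta d(x,y)$ from $x$ on a minimizing geodesic to $y$. Testing $\varphi_{-1}(x)$ and $\varphi_1(y)$ with such a point $z$, we get for every $h$
\begin{equation}\label{pair}
(1-\beta)\varphi_{-1}(x)+\beta\varphi_1(y)\geq\Phi_{d(x,y)}(\beta),\qquad \Phi_r(\beta):=\Phi(\beta)-\beta(1-\beta)\frac{r^2}{2}.
\end{equation}
If equality holds and $\beta\in(0,1)$, then $(x,z)\in\Gamma_{-1}$ and $(y,z)\in\Gamma_1$ for every $\beta$-intermediate point $z$. The next lemma constructs data with prescribed potentials.

\begin{lem}\label{lem-verif}
Let $u_{\pm1}$ be continuous functions on compact sets $K_{\pm1}\subset X$ which satisfy \eqref{pair}, in place of $\varphi_{\pm 1}$, on $K_{-1}\times K_1\times[0,1]$. Let $\theta$ be a measure carried by the triples $(x,y,\beta)$ where equality holds, such that $\mu_{-1}:=x_\#((1-\beta)\theta)$ and $\mu_1:=y_\#(\beta\theta)$ are probability measures. Then every optimal classifier for these data has $\varphi_i=u_i$ on the support of $\mu_i$.
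\end{lem}

\begin{proof}
Let $\hat u_i(z):=\min_{K_i}\{u_i+c(\cdot,z)\}$. Then $(1-\beta)\hat u_{-1}+\beta\hat u_1\geq\Phi(\beta)$ for all $\beta$. Define $h_0\in C(X)$ by $(l_{-1}-l_1)\circ h_0=\hat u_{-1}-\hat u_1$, so that $\hat u_i(z)-l_i(h_0(z))$ does not depend on $i$. Choosing $\beta$ such that $h_0(z)$ minimizes $\beta l_1+(1-\beta)l_{-1}$, we see that this number is nonnegative. Thus $\varphi_i^{h_0}\leq u_i$ on $K_i$. On the other hand, integrating \eqref{pair} against $\theta$ gives $\Risk(h)\geq\sum_i\int u_i\dd\mu_i$ for every $h$. So $h_0$ is optimal and $\varphi_i^{h_0}=u_i$ on the support of $\mu_i$. We conclude by Lemma \ref{lem-tight} (i).
\end{proof}

Tight classifiers are differentiable, for the same reason as the potentials of Wasserstein barycenters \cite{AC}.

\begin{lem}\label{lem-struct}
Let $h$ be tight. For $z$ in the open set $\{h\in I\}$, there is a unique $x_i(z)$ with $(x_i(z),z)\in\Gamma_i$, and it depends continuously on $z$. Moreover, writing $\alpha=\eta(h(z))$, $x=x_{-1}(z)$ and $y=x_1(z)$, there is $v\in T_xX$ such that $z=\exp_x(\alpha v)$, $y=\exp_xv$, $|v|=d(x,y)$ and
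\begin{equation}\label{values}
\varphi_{-1}(x)=a(\alpha)-\tfrac12\alpha^2|v|^2,\qquad\varphi_1(y)=b(\alpha)-\tfrac12(1-\alpha)^2|v|^2.
\end{equation}
In particular, equality holds in \eqref{pair} at $(x,y,\alpha)$.
\end{lem}

\begin{proof}
Let $(x_i,z)\in\Gamma_i$ and let $w_i\in T_zX$ be the velocity of a minimizing geodesic from $z$ to $x_i$. Then $-w_i$ is a supergradient at $z$ of $c(x_i,\cdot)$, hence of $l_i\circ h$. As $l_1'<0<l_{-1}'$, the function $h$ has both a subgradient and a supergradient at $z$. It is therefore differentiable there and $w_i=-l_i'(h)\nabla h$. This proves uniqueness, and continuity follows because $\Gamma_i$ is compact.

With $w:=(l_{-1}'-l_1')(h)\nabla h$ we have $w_{-1}=-\alpha w$ and $w_1=(1-\alpha)w$. So $x,z,y$ lie on one geodesic, whose initial velocity $v$ satisfies \eqref{values}. Then $(1-\alpha)\varphi_{-1}(x)+\alpha\varphi_1(y)=\Phi_{|v|}(\alpha)$, and \eqref{pair} forces $|v|\leq d(x,y)$.
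\end{proof}

\section{Non-Uniqueness and Curvature}\label{sec-curv}

\subsection{The XOR Example}

\begin{prop}\label{prop-xor}
Let $X$ be a flat torus with $n\geq2$, and assume $l_{-1}(t)=l_1(-t)$. For small $\rho>0$, the data
\[\mu_{-1}=\tfrac12(\delta_{2\rho e_1}+\delta_{-2\rho e_1}),\qquad\mu_1=\tfrac12(\delta_{2\rho e_2}+\delta_{-2\rho e_2})\]
have no tight optimal classifier. Consequently, if the four atoms are replaced by periodized Gaussians of small variance, the adversary empties an open set and there are infinitely many optimal classifiers.
\end{prop}

\begin{proof}
Let $l_0:=l_{\pm1}(0)=\Phi(\frac12)$. Atoms of opposite labels are at distance $r=\sqrt8\rho$. If $\ovk r^2<1$, then $\Phi_r$ is concave and symmetric, with maximum $\Phi_r(\frac12)=l_0-\rho^2$. By Lemma \ref{lem-verif}, every optimal $h$ has $\varphi_i=l_0-\rho^2$ at the atoms of $\mu_i$.

At $z=\pm\rho e_1$, this gives $l_{-1}(h(z))\leq l_0-\rho^2/2$. Since $l_1(t)+l_{-1}(t)>2l_0$ for $t\neq0$, we get $\psi_1(\pm\rho e_1)>l_0+\rho^2/2$. The lift of $\psi_1$ to $\R^n$ minus $|z|^2/2$ is concave, so $\psi_1(0)>l_0$. By symmetry $\psi_{-1}(0)>l_0$. But $\min(l_1,l_{-1})\leq l_0$, so $h$ is not tight. The last claim follows from Proposition \ref{prop-alt}.
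\end{proof}

\subsection{The Ma-Trudinger-Wang Tensor of the Game}

For $y\in X$ and $m\in\R$, let $G_{y,m}(x)$ be the least $u\in\R\cup\{+\infty\}$ such that $(1-\beta)u+\beta m\geq\Phi_{d(x,y)}(\beta)$ for all $\beta\in[0,1)$. Then \eqref{pair} reads
\begin{equation}\label{support}
\varphi_{-1}\geq G_{y,\varphi_1(y)},\qquad\forall y\in X.
\end{equation}
Thus $G$ plays the role of a generating function in the sense of \cite{Trudinger}.

We call $(x,\alpha,v)$ \emph{admissible} if $\alpha\in(0,1)$, $v$ belongs to the open injectivity domain in $T_xX$, and $\ovk|v|^2<1$. To such a triple we attach
\begin{gather*}
u:=a(\alpha)-\tfrac12\alpha^2|v|^2,\qquad p:=\alpha v,\qquad E:=1-\kappa(\alpha)|v|^2>0,\\
y:=\exp_xv,\qquad m:=b(\alpha)-\tfrac12(1-\alpha)^2|v|^2.
\end{gather*}
Since $a(\alpha)=u+|p|^2/2$, we may use $(x,u,p)$ as coordinates on the open set of admissible triples. By \eqref{ab},
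\begin{equation}\label{dpv}
\nabla_p\alpha=\kappa v,\qquad D_pv=\alpha^{-1}(\Id-\kappa\, v\otimes v),
\end{equation}
and the last matrix is invertible. Let $H(x,v)$ be the Hessian at $x$ of $c(\cdot,\exp_xv)$ and define
\begin{equation}\label{defA}
A(x,u,p):=-\alpha H(x,v)+\frac{(1-\alpha)\kappa}{E}\,v\otimes v.
\end{equation}

\begin{lem}\label{lem-G}
Let $(x,\alpha,v)$ be admissible. For $x'$ near $x$, there is an admissible triple $(x',\alpha(x'),v(x'))$, smooth in $x'$, with the same $(y,m)$, whose coordinates are $(x',G_{y,m}(x'),\nabla G_{y,m}(x'))$. The inequality defining $G_{y,m}(x')$ is an equality at $\beta=\alpha(x')$. Moreover
\begin{equation}\label{AH}
\nabla^2G_{y,m}(x)=A(x,u,p),\qquad A(x,u,p)+H(x,p)>0.
\end{equation}
\end{lem}

\begin{proof}
The function $\Phi_{|v|}$ is concave and its tangent at $\alpha$ is $\beta\mapsto(1-\beta)u+\beta m$. Hence $G_{y,m}(x)=u$, with equality at $\beta=\alpha$. Put $v(x'):=-\nabla c(\cdot,y)(x')$. By \eqref{ab} and the implicit function Theorem, the equation $b(\alpha(x'))-(1-\alpha(x'))^2c(x',y)=m$ defines a smooth $\alpha(x')$, with $\nabla\alpha=(1-\alpha)\kappa v/E$. Therefore $G_{y,m}(x')=a(\alpha(x'))-\alpha(x')^2c(x',y)$. Differentiating gives $\nabla G_{y,m}(x')=\alpha(x')v(x')$, and then the formula for the Hessian.

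For the inequality we follow an argument of \cite{CMS}. The function $\frac1\alpha c(x',z')+\frac1{1-\alpha}c(z',y)-c(x',y)$ is nonnegative and vanishes at $(x,\exp_xp)$, where it is smooth. Its Hessian there is nonnegative and has an invertible off-diagonal block, so its diagonal blocks are positive. Thus $H(x,p)>\alpha H(x,v)\geq-A(x,u,p)$.
\end{proof}

For an admissible triple and orthonormal vectors $\xi,\zeta\in T_xX$, set
\[\MTW(\xi,\zeta):=\frac{\mathrm{d}^2}{\mathrm{d}s^2}\Big|_{s=0}A(x,u,p+s\zeta)(\xi,\xi).\]

\subsection{Uniqueness Forces Positive Curvature}

\begin{thm}\label{thm-nec}
Let $n\geq2$ and assume \eqref{U}. Then $\MTW\geq0$ at all admissible triples with $\alpha=\frac12$. In particular, all sectional curvatures of $X$ are at least $\frac32\kappa(\frac12)>0$.
\end{thm}

\begin{proof}
Suppose that $\MTW(\xi,\zeta)<0$ at $(x_0,\frac12,v)$. Moving $v$ slightly, we may assume $\langle v,\zeta\rangle\neq0$. Let $(x_0,u,p)$ be the coordinates of this triple and $p_s:=p+s\zeta$. Let $\alpha_s,y_s,m_s$ be attached to $(x_0,u,p_s)$, and put $G_s:=G_{y_s,m_s}$ and $z_s:=\exp_{x_0}p_s$. For small $\eps>0$, \eqref{dpv} shows that $y_\eps\neq y_{-\eps}$ and that $\frac12$ lies strictly between $\alpha_{-\eps}$ and $\alpha_\eps$. Also
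\begin{equation}\label{concave}
\nabla^2(2G_0-G_\eps-G_{-\eps})(x_0)(\xi,\xi)>0.
\end{equation}
By \eqref{AH}, we can choose $\eps$, and then a small closed convex ball $K$ centered at $x_0$, so that $G_{\pm\eps}+c(\cdot,z_s)$ are smooth and strictly convex on $K$ for all $|s|\leq\eps$.

\smallskip

We first construct the data, with two atoms as in \cite{Loeper1}. Let $u_{-1}:=\max(G_\eps,G_{-\eps})$ on $K$ and $u_1(y_{\pm\eps}):=m_{\pm\eps}$. These functions satisfy \eqref{pair}. For $x\in K$, let $y(x)\in\{y_{\pm\eps}\}$ achieve the maximum, with $y_\eps$ in case of a tie, and let $\beta(x)$ be the point of equality given by Lemma \ref{lem-G}. Since $\nabla G_\eps(x_0)\neq\nabla G_{-\eps}(x_0)$, both values of $y(x)$ occur arbitrarily close to $x_0$, so $\beta-\frac12$ takes both signs. Adding a suitable Dirac mass to the volume of $K$ and normalizing, we get a measure of mass $2$ with support $K$ for which $\beta$ has mean $\frac12$. Let $\theta$ be its image by $x\mapsto(x,y(x),\beta(x))$. By Lemma \ref{lem-verif} and Proposition \ref{prop-alt}, there is a tight $h$ with
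\[\varphi_{-1}=\max(G_\eps,G_{-\eps})\quad\mbox{on }K.\]

Next we show that the closed set $\Sigma:=\{s\in[-\eps,\eps]:(x_0,z_s)\in\Gamma_{-1}\}$ is the whole interval. It contains $\eps$, because \eqref{pair} is an equality at $(x_0,y_\eps,\alpha_\eps)$. If $s\in\Sigma$, then $l_{-1}(h(z_s))=u+|p_s|^2/2=a(\alpha_s)$, so $h(z_s)=\eta^{-1}(\alpha_s)\in I$. By Lemma \ref{lem-struct}, $x_{-1}(z_{s'})\in K$ for $s'\in[-\eps,\eps]$ near $s$. This point minimizes $\varphi_{-1}+c(\cdot,z_{s'})$. On $K$, this function is the maximum of two strictly convex functions which agree at $x_0$ and have there the gradients $(\pm\eps-s')\zeta$. Its only minimizer on $K$ is thus $x_0$. So $s'\in\Sigma$, and $\Sigma$ is relatively open.

In particular $0\in\Sigma$. Lemma \ref{lem-struct} at $z_0$ gives $\varphi_1(y_0)=m_0$, so $G_0\leq\max(G_\eps,G_{-\eps})$ on $K$ by \eqref{support}. Near $x_0$, the set $\{G_\eps=G_{-\eps}\}$ is a hypersurface whose normal at $x_0$ is $\zeta$, so $\xi$ is tangent to it. The function $2G_0-G_\eps-G_{-\eps}$ is nonpositive on this hypersurface, and vanishes at $x_0$ together with its gradient. This contradicts \eqref{concave}.

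\smallskip

Finally, take $v=0$ and $p_s=s\zeta$. Then $\alpha_s=\alpha+\kappa s^2/(2\alpha)+O(s^4)$. The classical expansion $H(x,r\zeta)(\xi,\xi)=1-\frac13\sec(\xi,\zeta)r^2+O(r^3)$ gives
\[\MTW(\xi,\zeta)=\frac1\alpha\Big(\frac23\sec(\xi,\zeta)-\kappa(\alpha)\Big),\]
which proves the last claim.
\end{proof}

\section{The Round Sphere, Sharp Thresholds}\label{sec-sphere}

In this section, $X$ is the unit sphere $\Sp^n$.

\subsection{Existence of Smooth Optimal Classifiers}

\begin{thm}\label{thm-smooth}
Assume that $\ovk\leq\pi^{-2}$ and, if $n\geq2$, that $\MTW>0$ at all admissible triples with $|\alpha-\frac12|\leq\pi^2\ovk$. Then \eqref{U} holds. If $\mu_{\pm1}$ have smooth positive densities, the optimal classifier is $C^\infty$, and the optimal attack is unique and given by two $C^\infty$ diffeomorphisms of $\Sp^n$.
\end{thm}

\begin{proof}
For $h\in C^{2,1/2}(X)$ with values in $I$, let $w_i:=-\nabla(l_i\circ h)$. We call $h$ \emph{regular} if, everywhere on $X$,
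\[r:=|w_1-w_{-1}|<\pi,\qquad B_i:=H(z,w_i)-\nabla^2(l_i\circ h)>0\quad(i=\pm1).\]
The map $x_i(z):=\exp_zw_i$ then has the invertible differential $(\mathrm{d}\exp_z)_{w_i}B_i$. It is a covering homotopic to the identity, hence a diffeomorphism. As in Lemma \ref{lem-struct}, $(x,z)\in\Gamma_i$ implies $x=x_i(z)$. Since every $x$ has a maximizer, $\Gamma_i$ is exactly the graph of $S_i:=x_i^{-1}$, and $h$ is tight. If $\mu_i$ has density $f_i$, then $\nu_i:=(S_i)_\#\mu_i$ has density $\rho_i:=f_i(x_i)\Jac x_i$. By \eqref{saddle}, Lemma \ref{lem-tight} and Proposition \ref{prop-alt}, it is enough to find, for smooth positive $f_{\pm1}$, a smooth regular solution of
\begin{equation}\label{pde}
\mathcal E(h):=l_1'(h)\rho_1+l_{-1}'(h)\rho_{-1}=0.
\end{equation}
We use the continuity method along the segment joining the uniform densities to the given ones. For uniform densities, the constant $\eta^{-1}(\frac12)$ is a regular solution.

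\smallskip

\textbf{Openness.} The principal part of the linearization $\mathcal E'(h)\chi$ is $-\sum_il_i'(h)^2\rho_i\tr(B_i^{-1}\nabla^2\chi)$. So \eqref{pde} is elliptic, its regular solutions are smooth, and $\mathcal E'(h):C^{2,1/2}\to C^{0,1/2}$ is Fredholm of index zero. Maximizers being unique, $\frac{\mathrm{d}}{\mathrm{d}s}\Risk(h+s\chi)=\int\mathcal E(h+s\chi)\chi$ for small $s$. Freezing the maps $S_i$ gives
\[\Risk(h+s\chi)-\Risk(h)\geq\sum_{i=\pm1}\int_X\big(l_i(h+s\chi)-l_i(h)\big)\dd\nu_i.\]
Comparing second derivatives at $s=0$, we find $\int\chi\,\mathcal E'(h)\chi\geq\sum_i\int l_i''(h)\chi^2\dd\nu_i$, which is positive if $\chi\neq0$. So $\mathcal E'(h)$ is invertible and the implicit function Theorem applies. It remains to bound regular solutions uniformly along the segment.

\smallskip

\textbf{Range of the classifier.} By \eqref{pde}, $\alpha:=\eta\circ h$ equals $\rho_1/(\rho_1+\rho_{-1})$. At a maximum point $z$ of $h$, we have $x_i(z)=z$ and $B_1\leq\Id\leq B_{-1}$, whence $\alpha/(1-\alpha)\leq f_1(z)/f_{-1}(z)$. The reverse holds at a minimum point. So $h$ stays in a fixed compact subset of $I$. Moreover, $\alpha$ takes the value $\frac12$ because $\nu_1$ and $\nu_{-1}$ have the same mass, and $|\nabla\alpha|=\kappa r\leq\pi\ovk$ by \eqref{ab}. Hence $|\alpha-\frac12|\leq\pi^2\ovk$.

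\smallskip

\textbf{Staying away from antipodes.} We claim that $r$, which equals $d(x_{-1},x_1)$ by Lemma \ref{lem-struct}, stays bounded away from $\pi$. As in \cite{DL}, the proof rests on monotonicity. If the claim fails, Lemma \ref{lem-closed} provides a tight optimal $h$ with values in $I$, for nonatomic data, and a point $z_0$ such that $x_0:=x_{-1}(z_0)$ and $y_0:=x_1(z_0)$ are antipodal. Let $t:=\pi\eta(h(z_0))$. By the equality case in \eqref{pair}, every $z$ on the parallel $\{d(x_0,\cdot)=t\}$ has $x_{-1}(z)=x_0$ and $x_1(z)=y_0$.

Let $z'$ satisfy $t':=d(x_0,z')<t$, and put $x:=x_{-1}(z')$ and $s:=d(x_0,x)$. Choose $z$ on the parallel, on a meridian through $x$. As $(x_0,z)$ and $(x,z')$ belong to $\Gamma_{-1}$, we have $c(x_0,z)+c(x,z')\leq c(x,z)+c(x_0,z')$. Therefore $t^2+(s-t')^2\leq(s-t)^2+t'^2$, which forces $s=0$. So $x_{-1}=x_0$ on the cap $\{d(x_0,\cdot)\leq t\}$, which is then $\nu_{-1}$-negligible for an optimal attack. Likewise, the cap $\{d(x_0,\cdot)\geq t\}$ is $\nu_1$-negligible. This is absurd, since \eqref{saddle} and $h\in I$ imply that $\nu_1$ and $\nu_{-1}$ have the same null sets.

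\smallskip

\textbf{Second derivatives.} The function $u:=\varphi_{-1}$ is smooth. By Lemmas \ref{lem-struct} and \ref{lem-G} and by \eqref{support}, $(x,u(x),\nabla u(x))$ are the coordinates of an admissible triple, whose function $G_{y,m}$ touches $u$ from below at $x$. Thus $W:=\nabla^2u-A(x,u,\nabla u)\geq0$. By the previous steps, these triples stay in a fixed compact set, on which $\MTW\geq\delta>0$ if $n\geq 2$.

Write $\mathcal Y(x,u,p):=\exp_xv$. Then $Y:=x_1\circ S_{-1}$ equals $\mathcal Y(\cdot,u,\nabla u)$, while $\mathcal Y(\cdot,G_{y,m},\nabla G_{y,m})$ is constant. Subtracting the differentials gives $DY=D_p\mathcal Y\,W$. Now \eqref{pde} reads $(1-\alpha)f_1(Y)\Jac Y=\alpha f_{-1}$. With \eqref{dpv}, we obtain
\begin{equation}\label{MA}
\det W=\frac{\alpha^{n+1}f_{-1}(x)}{(1-\alpha)E\,f_1(\mathcal Y)}\Big(\frac r{\sin r}\Big)^{n-1}=:\Psi(x,u,\nabla u),
\end{equation}
where $\Psi$ is smooth and positive. If $n=1$, this bounds $W$.

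If $n\geq2$, we repeat the computation of \cite{MTW}. Let $T:=\tr W$ and $T^*:=\tr W^{-1}$. We work at a maximum point of $T$, where we may assume $T\geq1$, in an orthonormal frame in which $W$ is diagonal with largest entry $W_{11}$. We denote by $W^{jk}$ the entries of $W^{-1}$ and sum over repeated indices. From $\nabla T=0$ we get $\nabla\Delta u=O(T)$, hence
\[\Delta\log\Psi=O(T^2),\qquad\Delta A_{jj}=A_{jj,p_lp_l}W_{ll}^2+O(T)\quad\mbox{for each }j.\]
Differentiating $\log\det W=\log\Psi$ once gives $W^{jk}u_{jkl}=O(T+TT^*)$, and therefore $W^{jk}\nabla_{jk}\tr A=O(T+TT^*)$. Differentiating twice gives $W^{jk}\Delta W_{jk}\geq\Delta\log\Psi$, by concavity. Since $\Delta u_{jk}=\nabla_{jk}\Delta u+O(T)$, we find
\[0\geq W^{jk}\nabla_{jk}T\geq\sum_{j,l}W^{jj}A_{jj,p_lp_l}W_{ll}^2-C(T^2+TT^*).\]
The terms with $j=l$ are $O(T)$, and $A_{jj,p_lp_l}\geq\delta$ for $j\neq l$. As $W_{11}\geq T/n$ and $\sum_{j\geq2}W^{jj}\geq T^*/2$, it follows that $T^2T^*\leq C(T^2+TT^*)$. So $T$ or $T^*$ is bounded at this point. By \eqref{MA}, $T$ is bounded in both cases, and $C^{-1}\Id\leq W\leq C\Id$ on $X$.

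\smallskip

\textbf{Closedness.} The logarithm of \eqref{MA} is now a concave, uniformly elliptic equation. The Evans-Krylov and Schauder estimates \cite[Chapter 17]{GilTru} bound $u$ in every $C^k$. The map $S_{-1}(x)=\exp_x\nabla u$ has differential $(\mathrm{d}\exp_x)_{\nabla u}(W+A+H(x,\nabla u))$, which is uniformly invertible by \eqref{AH}. So $x_{-1}$ and $h=l_{-1}^{-1}\circ(u+|\nabla u|^2/2)\circ x_{-1}$ are bounded in every $C^k$. The Jacobians of $x_{-1}$ and $x_1=Y\circ x_{-1}$ are bounded below, hence so is $\det B_i$. Limits of regular solutions are thus regular solutions, which ends the proof.
\end{proof}

\subsection{Computation of the Tensor}

For an admissible triple, let $r:=|v|$ and $q:=\kappa r^2=1-E$. Dots denote derivatives with respect to $\alpha$. Set
\begin{gather*}
g(r):=\frac{2(1-r\cot r)}{r^2}=\sum_{j\geq1}\frac4{j^2\pi^2-r^2},\qquad J:=\frac{Er}{\sin r},\qquad N:=g-\frac\kappa E,\\
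N_+:=N+\frac{(1-\alpha)q\dot\kappa}{E^2},\qquad N_-:=N-\frac{\alpha q\dot\kappa}{E^2},\\
N_0:=\Big(1-\frac q2\Big)g+\frac12Erg'-\kappa,\qquad M_0:=\Big(2-\frac52q\Big)g+\frac52Erg'-2\kappa,\\
M:=M_0+\frac{(1-2\alpha)\dot\kappa q(1+q)}{E^2}+\alpha(1-\alpha)\Big(\frac{\ddot\kappa q^2}{E^2}+\frac{\dot\kappa^2r^2q(1+q)}{E^3}\Big).
\end{gather*}
The following reduction to four scalar inequalities is modeled on that of Lee and Li \cite{LeeLi} for transport costs.

\begin{lem}\label{lem-tensor}
Let $n\geq2$. If $N_0$, $N_\pm$ and $M+2J\sqrt{N_+N_-}$ are positive, then $\MTW>0$. If $N_+<0$, or if $N_\pm>0$ and $M+2J\sqrt{N_+N_-}<0$, then $\MTW$ takes a negative value.
\end{lem}

\begin{proof}
We compute for $r>0$, the formulas extending to $r=0$ by continuity. On the sphere, $H(x,v)=r\cot r\Id+\frac g2v\otimes v$. So $A=P\Id+Q\,p\otimes p$, where
\[P=-t\cot r=-\alpha\Big(1-\frac{r^2g}2\Big),\qquad Q=-\frac g{2\alpha}+\frac{(1-\alpha)\kappa}{\alpha^2E}\]
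are, for fixed $u$, functions of $t:=|p|=\alpha r$. Put $\lambda:=\langle p,\zeta\rangle^2/t^2$ and $\lambda':=\langle p,\xi\rangle^2/t^2$. Then
\[\MTW=\lambda P''+(1-\lambda)\frac{P'}t+\lambda'\big(\lambda t^2Q''+(1-\lambda)tQ'\big).\]
This is affine in $\lambda'\in[0,1-\lambda]$. Let $D:=t\frac{\mathrm{d}}{\mathrm{d}t}$ and $Z:=P'/t+DQ$. At the two endpoints, $\MTW$ equals
\begin{equation}\label{ends}
\lambda P''+(1-\lambda)\frac{P'}t,\qquad\lambda^2P''+\lambda(1-\lambda)\Big(3\frac{P'}t+DZ-Z\Big)+(1-\lambda)^2Z.
\end{equation}
By \eqref{dpv}, $D\alpha=\alpha q$ and $Dr=Er$. Hence
\[Dq=2qE+\alpha q\dot\kappa r^2,\qquad D\Big(\frac\kappa E\Big)=\frac{2\kappa q}E+\frac{\alpha q\dot\kappa}{E^2},\qquad D\Big(\frac q{E^2}\Big)=\frac{1+q}{E^3}Dq.\]
From these rules we obtain
\begin{gather*}
P'=-\cot r+\frac{Er}{\sin^2r},\qquad\alpha\frac{P'}t=N_0,\qquad\alpha P''=J^2N_-,\\
\alpha DQ=\frac{qg-Erg'}2-\frac{\kappa q}E+\frac{(1-\alpha)q\dot\kappa}{E^2},\qquad\alpha Z=N_+,\\
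DN_+=Erg'-\frac{2\kappa q}E-\frac{\alpha\dot\kappa q(1+q)}{E^2}+\frac{\alpha(1-\alpha)\ddot\kappa q^2}{E^2}+\frac{(1-\alpha)\dot\kappa(1+q)}{E^3}Dq.
\end{gather*}
It follows that $\alpha(3P'/t+DZ-Z)=3N_0+DN_+-(1+q)N_+=M$. After multiplication by $\alpha$, the two quantities in \eqref{ends} are thus
\[\lambda J^2N_-+(1-\lambda)N_0,\qquad\lambda^2J^2N_-+\lambda(1-\lambda)M+(1-\lambda)^2N_+.\]
The second is attained for every $\lambda\in[0,1]$, by taking $\xi,\zeta$ in a plane containing $v$. Both claims follow.
\end{proof}

\subsection{The Thresholds}

For $r\in[0,\pi)$ and $\kappa\in(0,\pi^{-2}]$, still with $q=\kappa r^2$ and $E=1-q$, define
\begin{equation}\label{defF}
F(r,\kappa):=\Big(2-\frac52q\Big)g+\frac52Erg'-2\kappa-\frac{2\kappa q^2}{E^2}+\frac{2r}{\sin r}(Eg-\kappa).
\end{equation}
Each term is nonincreasing in $\kappa$ and the third is decreasing, so $F$ is decreasing in $\kappa$. Let
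\[\kappa_*:=\sup\{\kappa\in(0,\pi^{-2}]:F(\cdot,\kappa)\geq0\mbox{ on }[0,\pi)\},\qquad\tau_*:=\frac1{4\kappa_*}.\]

\begin{thm}\label{thm-sharp}
Let $X=\Sp^n$ with $n\geq2$.
\begin{itemize}
\item[(i)] For any losses $\ell_{\pm1}$ allowed by Assumption \ref{ass}, \eqref{U} holds for all sufficiently large $\tau$ and fails for all sufficiently small $\tau$.
\item[(ii)] For the squared hinge loss, \eqref{U} holds if and only if $\tau\geq\pi^2/8$.
\item[(iii)] For the logistic loss, \eqref{U} holds if and only if $\tau\geq\tau_*$. One has $2.487<\tau_*<2.493$.
\end{itemize}
The smoothness conclusions of Theorem \ref{thm-smooth} hold for large $\tau$ in (i), for $\tau\geq\pi^2/8$ in (ii), and for $\tau>\tau_*$ in (iii).
\end{thm}

\begin{proof}
We begin with bounds valid when $k:=\pi^2\kappa\leq1$. Let $s:=r^2/\pi^2$ and $\sigma:=1-s$, so that $q=ks$ and $E=1-k+k\sigma\geq\sigma$. We have $\pi^2g=4/\sigma+\rho(s)$, where $\rho(s):=\sum_{j\geq2}4/(j^2-s)$ satisfies $0\leq\rho\leq3$ and $0\leq\rho'\leq1$. Also $r/\sin r=\Pi(s)/\sigma$, where $\Pi(s):=\prod_{j\geq2}(1-s/j^2)^{-1}$ satisfies $\Pi(1)=2$ and $0\leq\Pi'=\Pi\rho/4\leq\frac32$. Therefore
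\begin{equation}\label{b1}
\frac{2s}\sigma\leq\frac r{\sin r}\leq\frac2\sigma,\qquad\pi^2N\geq\frac4\sigma-\frac kE\geq\frac3\sigma,\qquad N_0\geq\frac g2-\kappa>0.
\end{equation}
Moreover, since $8-10s=8\sigma-2s$,
\begin{equation}\label{b2}
\pi^2M_0\geq\frac{8-10s}\sigma-\frac32+\frac{20sE}{\sigma^2}-2\geq4+\frac{18sE}{\sigma^2}.
\end{equation}

\textbf{General losses.} For large $\tau$, Theorem \ref{thm-smooth} only involves $\alpha\in[\frac14,\frac34]$, where $\kappa$, $\dot\kappa$ and $\ddot\kappa$ are $O(1/\tau)$. So $N_\pm-N$ and $M-M_0$ tend to $0$ uniformly, and $\MTW>0$ by \eqref{b1}, \eqref{b2} and Lemma \ref{lem-tensor}. For small $\tau$, $\kappa(\frac12)>\frac23$ and Theorem \ref{thm-nec} applies.

\smallskip

\textbf{The squared hinge loss.} Here $\kappa=1/(8\tau)$ is constant, so $N_\pm=N$ and $M=M_0$. If $\kappa\leq\pi^{-2}$, then $\MTW>0$ by \eqref{b1} and \eqref{b2}, and Theorem \ref{thm-smooth} applies. If $\kappa>\pi^{-2}$, then $N_+\to-\infty$ as $r$ increases to $\kappa^{-1/2}<\pi$, and \eqref{U} fails by Theorem \ref{thm-nec}.

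\smallskip

\textbf{Location of $\tau_*$.} Observe that $F=M_0-2\kappa q^2/E^2+2JN$. By \eqref{b1} and \eqref{b2},
\[\pi^2F\geq\frac{30sE}{\sigma^2}-\frac{2k^3s^2}{E^2}.\]
The arithmetic-geometric mean inequality gives $E^3\geq\frac{27}4(1-k)k^2\sigma^2$. So $F\geq0$ as soon as $\frac{405}4(1-k)\geq k$, which holds for $k=0.99$.

Now take $k=0.992$ and $s=0.98$, so that $q=0.97216$ and $E=0.02784$. The first and third terms in \eqref{defF} are negative. After multiplication by $\pi^2$, the second is at most $5Es\cdot10001<1365$, the fourth is less than $-2419$, and the fifth is at most $200(203E-k)<932$. So $F<0$ there. Hence $0.99\leq\pi^2\kappa_*\leq0.992$, which gives the stated bounds on $\tau_*$.

\smallskip

\textbf{The logistic loss.} Let $\omega:=1-2\alpha$ and $L:=q/(\tau E^2)$. Since $\kappa=(1-\omega^2)/(4\tau)$, $\dot\kappa=\omega/\tau$ and $\ddot\kappa=-2/\tau$, we find
\begin{equation}\label{logistic}
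N_\pm=N+\frac L2(\omega^2\pm\omega),\qquad M=M_0-\frac{2\kappa q^2}{E^2}+\omega^2L\,\frac{1+q}E.
\end{equation}
Let $\tau<\tau_*$ and $\alpha=\frac12$, so that $\kappa=\ovk>\kappa_*$ and $N_\pm=N$. If $\kappa>\pi^{-2}$, then $N_+$ takes negative values, as above. Otherwise $N>0$, and $M+2JN=F(r,\kappa)$ is negative for some $r$. In both cases \eqref{U} fails, by Lemma \ref{lem-tensor} and Theorem \ref{thm-nec}.

Let $\tau>\tau_*$. We show that the other values of $\alpha$ impose no further constraint. Put $k_0:=\pi^2/(4\tau)\leq0.992$ and
\[e:=1-k=1-k_0+k_0\omega^2\geq2\sqrt{0.008}\,k_0|\omega|,\]
so that $13e\geq2k_0|\omega|$. By \eqref{b1} and $E=e+k\sigma$,
\[\pi^2E^2N\geq\frac{4e^2}\sigma+7ke+3k^2\sigma\geq(7+4\sqrt3)ke>2k_0q|\omega|=\pi^2E^2\,\frac{L|\omega|}2.\]
Thus $N_\pm\geq N\pm L\omega/2>0$, and
\[\sqrt{N_+N_-}\geq\sqrt{N^2-L^2\omega^2/4}\geq N-\frac{L^2\omega^2}{4N}.\]
Together with \eqref{logistic}, this gives
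\[M+2J\sqrt{N_+N_-}\geq F(r,\kappa)+\frac{\omega^2L}E\Big(1+q-\frac{JLE}{2N}\Big).\]
By \eqref{b1}, $JLE=\frac{r}{\sin r}\frac q\tau\leq\frac{8q}{\pi^2\sigma}\leq\frac83qN$, so the bracket is positive. Since $\kappa<\kappa_*$, we have $F(r,\kappa)>F(r,\kappa_*)\geq0$. Hence $\MTW>0$ and Theorem \ref{thm-smooth} applies. Finally, \eqref{U} holds at $\tau=\tau_*$ by Proposition \ref{prop-alt}.
\end{proof}

\begin{rem}
For the squared hinge loss, \eqref{pair} is equivalent to
\[\sqrt{\varphi_{-1}(x)}+\sqrt{\varphi_1(y)}\geq\sqrt{(4\tau-c(x,y))_+}.\]
The game is then an unbalanced transport problem for the relativistic cost $-\sqrt{1-d^2}$, up to scaling. This cost is among the examples considered on spheres in \cite{vonNessi}, where the critical value $\kappa=\frac23$ on the diagonal appears. We have not used that computation.
\end{rem}

On the circle the tensor plays no role, but the logistic loss still has a threshold, slightly smaller than $\tau_*$.

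\begin{prop}\label{prop-circle}
On $\Sp^1$, for the logistic loss, \eqref{U} holds if and only if $\tau\geq\pi^2/4$.
\end{prop}

\begin{proof}
Sufficiency follows from Theorem \ref{thm-smooth}. If $\tau<\pi^2/4$, choose $x,y$ at distance $r\in(2\sqrt\tau,\pi)$. Then $\Phi_r''(\frac12)=r^2-4\tau>0$ and $\Phi_r'(0^+)=+\infty$. So the symmetric function $\Phi_r$ attains its maximum $u>\Phi_r(\frac12)$ at two points $\beta,1-\beta\in(0,1)$. By Lemma \ref{lem-verif} with $\theta=\delta_{(x,y,\beta)}+\delta_{(x,y,1-\beta)}$, every optimal $h$ for $\mu_{-1}=\delta_x$, $\mu_1=\delta_y$ has $\varphi_{-1}(x)=\varphi_1(y)=u$.

On the short arc from $x$ to $y$, the functions $\psi_{-1}-c(x,\cdot)$ and $\psi_1-c(y,\cdot)$ are concave and at most $u$. They equal $u$ at the two corresponding intermediate points, hence also at the midpoint $z$. If $h$ were tight, we would have $l_1(h(z))=l_{-1}(h(z))=u+r^2/8$. Then $h(z)=0$ and $u=\Phi_r(\frac12)$, a contradiction. We conclude by Proposition \ref{prop-alt}.
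\end{proof}

\section{Conclusions}\label{sec-concl}

Smooth positive data do not determine the optimal adversarial classifier in general. The loss acts as a negative curvature $-\frac32\kappa$ which, in dimension at least two, the space has to compensate. A flat torus never does. The round sphere does when the adversary is strong enough, and we have computed the exact threshold for two standard losses.

\smallskip

We do not know whether the logistic equilibrium is smooth at $\tau=\tau_*$, where we only proved uniqueness. It would also be interesting to determine which other positively curved manifolds satisfy \eqref{U} for large $\tau$, and to estimate the size of the region emptied by the adversary when \eqref{U} fails.

\end{document}
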